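\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\large\bf Simultaneous Recovery of a Medium and a Random Source for the Planar Helmholtz Equation from the Mean Intensity}
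\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
A real random source $f=g+\sigma\dot W$ radiates through an unknown lossless medium in the plane. We prove that the mean intensity $\E|u(x,k)|^2$, measured on an arbitrary exterior open set over an arbitrary band of wavenumbers, determines the refractive index, the standard deviation $\sigma$, and the mean $g$ up to sign, provided that $\sigma\neq0$. No phase, correlation, reference source or incident wave is used, and the refractive index is only assumed to be bounded, measurable and bounded away from zero. More generally, the mean intensity of any unknown nondegenerate real noise determines the exterior Green's function of a rough anisotropic medium. For a generic refractive index, an arc of a circle can replace the open set. The proofs use the logarithmic branch point of the planar Green's function and a uniqueness theorem for an operator spectral density of which only the real part is known.

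\smallskip
{\bf keywords}: Stochastic Helmholtz equation; Phaseless data; Passive imaging; Simultaneous recovery; Global uniqueness

\section{Introduction}

Waves excited by uncontrolled random sources carry information about the sources and about the medium that they cross. Passive imaging seeks to extract this information, for instance in seismology and helioseismology \cite{GP}. If the medium is known, one has an inverse random source problem, for which there are reconstruction methods and stability estimates \cite{BCL,MH,QXZ}. If the medium is unknown, uniqueness theorems usually require knowledge of the noise. Helin, Lassas, Oksanen and Saksala \cite{HLOS} use a white noise of known law, and Agaltsov, Hohage and Novikov \cite{AHN} consider correlations proportional to the imaginary part of the Green's function. Li, Liu and Ma \cite{LLM} recover both a potential and a random source, but they send in incident waves to find the potential. Hohage and Liu \cite{HL} determine a sound-soft obstacle and a source strength from correlations. M\"uller and Hohage \cite{MuH} determine a potential in the presence of unknown interior noise, using correlations on two surfaces and a known exterior noise. For a deterministic source, simultaneous recovery has been proved under structural assumptions \cite{LU,KU}. All of these results use the phase of the field.

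Many detectors record only the intensity. In source problems the missing phase is commonly supplied by interference with known point sources \cite{ZGLL,JLZ}. In medium problems one uses controlled illumination \cite{Kl}. High-frequency averages of the intensity on an open set are known to determine the local strength of a rough random potential or source \cite{LPS,LHL}. The work closest to ours is that of Chen, Liu, Sun, Wang and Zheng \cite{CLSWZ}. They ask for a white noise source in the homogeneous plane, given the mean and the variance of the intensity on a circle. They observe that $f$ and $-f$ cannot be distinguished, solve the problem after adding reference point sources, and name inhomogeneous media as a further direction.

We show that phaseless statistics determine the medium as well as the source, and that the first of the two statistics already suffices. Let $D$ be the open unit disc. After scaling, we may assume that it contains the source and the inhomogeneity. Consider
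\begin{equation}\label{helm}
\left\{\begin{aligned}
\Delta u+k^2(1+q)u&=f\quad\text{in }\R^2,\\
\partial_r u-\ii ku&=o(r^{-1/2}),\quad r=|x|\to\infty,
\end{aligned}\right.
\end{equation}
where $q\in L^\infty(D)$ is real, $\operatorname{ess\,inf}(1+q)>0$, and
\begin{equation}\label{white}
f=g+\sigma\dot W,\qquad g\in L^2(D)\text{ real},\qquad 0\leqslant\sigma\in L^4(D).
\end{equation}
Here $\dot W$ is real spatial white noise, and $q,g,\sigma$ are extended by zero. The mean intensity is
$$\cI(x,k)=\E|u(x,k)|^2,\qquad |x|>1,\quad k>0.$$
Throughout, $\K$ is any bounded infinite subset of $(0,\infty)$, for example a short interval, and $\Gamma\subset\{|x|>1\}$ is a set of receivers. Our problem is the following.

\medskip
\textbf{(IP)}\ \ Determine $q$, $g$ and $\sigma$ from $\{\cI(x,k):x\in\Gamma,\ k\in\K\}$.
\medskip

Three unknown functions have to be found from one nonnegative function, which involves no comparison between different receivers or different frequencies. Since the source is unknown and hidden in the medium, no part of the field is available as a reference wave.

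Our argument has three steps. First, the planar Green's function contains $\log k$. Separating the powers of $\log k$ gives the mean intensity that the same source would produce under a one-parameter family of radiation conditions. Second, continuation in $|x|$ around the same branch point turns each of these intensities into the real part of a correlation matrix. Third, these matrices form a spectral density whose poles come from the medium, and we prove that its real part determines the medium and source factors separately.

Several ingredients are classical. The relation between the sheets of the scattering matrix in even dimensions is familiar from the theory of resonances \cite{CH}. Analyticity in $k$ is used for phase retrieval in \cite{Kl}, and the recovery of correlations from intensities is the idea of phase-space tomography in optics \cite{RBM}. Harmonic moments are extracted from low-frequency expansions in \cite{LU}. We also use a localization identity of IMS type \cite{CFKS} and Luecking's finite rank theorem \cite{Lu}.

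Our main results are the following.
\begin{itemize}
\item If $\Gamma$ is open and $\sigma\neq0$, then (IP) has exactly the solutions $(q,\pm g,\sigma)$ (Theorem \ref{main}). There is no smallness, smoothness, monotonicity, nontrapping or genericity assumption. To our knowledge this is the first global uniqueness theorem for an unknown medium from passive intensity data.
\item For anisotropic media with measurable coefficients, and for unknown nondegenerate noise that may be correlated and non-Gaussian, the same data determine the exterior Green's function, with its phase, at every frequency (Theorem \ref{green}). Thus they determine the outcome of every active scattering experiment.
\item In the geometry of \cite{CLSWZ}, where the receivers lie on a circle, the mean intensity determines $(q,\pm g,\sigma)$ among all triples if $\sigma\ne0$ and $q$ avoids an explicit countable union of algebraic hypersurfaces (Theorem \ref{circle}).
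\end{itemize}

Section \ref{s2} carries out the three steps. Section \ref{s3} solves (IP) for open sets, and Section \ref{s4} treats circles. Section \ref{s5} lists what remains open. The facts needed about the direct problem are proved in the Appendix.

\section{Phase retrieval without reference sources}\label{s2}

In this section we work with the more general equation
\begin{equation}\label{gen}
\nabla\cdot(A\nabla u)+k^2(1+q)u=f.
\end{equation}
Let $X=H^1(D)$. Its dual $X'$ consists of the elements of $H^{-1}(\R^2)$ supported in $\overline D$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, and $\top$ denotes the corresponding transpose. The letter $M$ stands for various constants. We often use that $I+ST$ is invertible if and only if $I+TS$ is.

\begin{defn}
A \emph{medium} is a pair $(A,q)$, where $q$ is as in \eqref{helm} and $A$ is a real symmetric, bounded, measurable, uniformly positive definite matrix function equal to $I$ outside $D$. A \emph{random source} is a bounded linear map $f:X\to L^2(\mathbb P)$, independent of $k$, that takes real functions to real random variables. It is \emph{nondegenerate} if $\E|f(w)|^2>0$ whenever $k>0$ and $0\neq w\in X$ solves $\nabla\cdot(A\nabla w)+k^2(1+q)w=0$ in $D$.
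\end{defn}

Since $X\subset L^4(D)$, formula \eqref{white} defines a random source, with
\begin{equation}\label{ito}
\E\big(f(v)f(w)\big)=\int_D gv\dd y\int_D gw\dd y+\int_D\sigma^2vw\dd y.
\end{equation}
For $s\in\mathbb C$ consider the fundamental solution
$$G_{k,s}(x,y)=\tfrac14\big(Y_0(k|x-y|)+sJ_0(k|x-y|)\big)$$
of $\Delta+k^2$, and let $\cG_{k,s}:X'\to X$ be the operator with this kernel. The outgoing one is $G_{k,-\ii}$. Define $V_k:X\to X'$ and $L_{k,s}:X\to X$ by
$$\langle V_kv,w\rangle=\int_D\big(k^2qvw-(A-I)\nabla v\cdot\nabla w\big)\dd y,\qquad L_{k,s}=I+\cG_{k,s}V_k.$$
When $L_{k,s}$ is invertible and $|x|>1$, put
\begin{equation}\label{mild}
w_x(k,s)=L_{k,s}^{-1}G_{k,s}(x,\cdot),\qquad u(x,k,s)=f\big(w_x(k,s)\big).
\end{equation}
By the Lippmann--Schwinger equation and reciprocity, $w_x(k,-\ii)$ is the restriction to $D$ of the outgoing Green's function $G_k^{A,q}(x,\cdot)$ of the medium. Hence $u(x,k)=u(x,k,-\ii)$ is the outgoing mild solution of \eqref{gen}.

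We have $Y_0(z)=\frac2\pi J_0(z)\log z+\Upsilon(z^2)$ with $\Upsilon$ real entire. For this and the other facts about Bessel functions used below, see \cite[Chapter 10]{NIST}. With $r=|x-y|$ it follows that
\begin{equation}\label{split}
G_{k,s}=\frac1{2\pi}J_0(kr)\log r+\frac14\Upsilon(k^2r^2)+\frac\tau4J_0(kr),\qquad \tau=s+\frac2\pi\log k.
\end{equation}
So $G_{k,s}$ and $L_{k,s}$ can be regarded as entire functions of $\lambda=k^2$ and $\tau$.

\begin{lem}\label{direct}
(i) The operator $L_{k,-\ii}$ is invertible for all $k>0$, and $w_x(k,-\ii)$ and $\cI(x,k)$ are real analytic in $(x,k)$ for $|x|>1$, $k>0$.

(ii) There is $c\in(0,1)$ such that $L_{k,s}^{-1}$ exists, and is holomorphic and bounded as a function of $(\lambda,\tau)\in\mathbb C^2$, for $|\lambda|(1+|\tau|)<c$. If $A=I$, then $L_{k,0}\to I$ as $k\to0$.

(iii) The source \eqref{white} is nondegenerate in every medium if $\sigma\neq0$.
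\end{lem}

The proof is in the Appendix. Fix $k_0\in(0,1)$ such that $k^2(3+\frac2\pi|\log k|)<c$ for $0<k<k_0$. When two configurations are compared, they carry an index $j=1,2$, and $c,k_0$ are chosen to work for both.

\subsection{Expansion of the intensity}

Use polar coordinates $(r,\theta)$, and set $e_0=1$, $e_a=\sqrt2\cos a\theta$ and $e_{-a}=\sqrt2\sin a\theta$ for $a\geqslant1$. For $a\in\mathbb Z$ let
$$\varphi_a=J_{|a|}(kr)e_a,\qquad\psi_a=Y_{|a|}(kr)e_a,\qquad h_a=r^{|a|}e_a,\qquad d_a=\frac{(k/2)^{|a|}}{|a|!}.$$
The $h_a$ are a basis of the harmonic polynomials. The power series of the Bessel functions give, for $k\leqslant1$,
\begin{equation}\label{phi}
\|\varphi_a\|_X\leqslant M(1+|a|)d_a,\qquad \varphi_a/d_a\to h_a\ \text{ in }C^1_{\rm loc}(\R^2)\text{ as }k\to0.
\end{equation}
They also give, for $n\geqslant0$, $m\in\mathbb Z$, and $z$ in a compact subset of the Riemann surface of the logarithm,
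\begin{equation}\label{bessel}
|J_n(z)|+|Y_n(z)|\leqslant M\,n!\,(2/|z|)^n,\qquad Y_n(ze^{2\pi\ii m})=Y_n(z)+4\ii mJ_n(z),
\end{equation}
with $M$ independent of $n$. Define $\cJ:\ell^2(\mathbb Z)\to X$ by $\cJ\delta_a=\varphi_a$, where $(\delta_a)$ is the standard basis. This operator is Hilbert--Schmidt and injective. Graf's addition theorem says that
\begin{equation}\label{graf}
\cG_{k,s}=\cG_{k,0}+\frac s4\cJ\cJ^\top,\qquad
G_{k,s}(x,\cdot)=\frac14\sum_a(\psi_a+s\varphi_a)(x)\,\varphi_a\quad(|x|>1),
\end{equation}
and the series converges absolutely in $X$. For $0<k<k_0$ define
\begin{equation}\label{KC}
\Phi=L_{k,0}^{-1}\cJ,\qquad K=\tfrac14\cJ^\top V_k\Phi,\qquad C=(f\Phi)^*(f\Phi).
\end{equation}
Up to sign, $K$ is the reactance matrix of the medium. It is real and compact. It is symmetric because $\langle V_kv,L_{k,0}w\rangle$ is symmetric in $v,w$. The operator $C$ is real, nonnegative and of trace class. If $f$ is nondegenerate, then $C$ is injective, because $\Phi$ is injective and its range consists of solutions of the homogeneous equation in $D$.

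By \eqref{graf},
$$L_{k,s}=L_{k,0}\big(I+\tfrac s4\Phi\cJ^\top V_k\big),\qquad L_{k,s}\Phi=\cJ(I+sK).$$
Thus $L_{k,s}$ is invertible exactly when $\cR(s)=(I+sK)^{-1}$ exists, in particular for all nonreal $s$, and then $L_{k,s}^{-1}\varphi_a=\Phi\cR(s)\delta_a$. Hence
\begin{equation}\label{useries}
w_x(k,s)=\frac14\sum_a(\psi_a+s\varphi_a)(x)\,\Phi\cR(s)\delta_a.
\end{equation}
For real $t$ put $\cI(x,k,t)=\E|u(x,k,t-\ii)|^2$. Only $t=0$ is measured. Since $f$ and $\Phi$ are real,
\begin{equation}\label{Iseries}
\cI(x,k,t)=\frac1{16}\sum_{a,b}H_{ab}(t)\,\big(\psi_a+(t-\ii)\varphi_a\big)(x)\,\big(\psi_b+(t+\ii)\varphi_b\big)(x),
\end{equation}
where
\begin{equation}\label{H}
H(t)=\cR(t-\ii)\,C\,\cR(t+\ii).
\end{equation}
As $H_{ab}(t)=\E\big(f(L_{k,t-\ii}^{-1}\varphi_a)f(L_{k,t+\ii}^{-1}\varphi_b)\big)$, we have for fixed $k$ and $t$
\begin{equation}\label{Hbound}
|H_{ab}(t)|\leqslant M(1+|a|)(1+|b|)d_ad_b.
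\end{equation}
Real and imaginary parts of matrices are taken entrywise. Since $H(t)$ is Hermitian, $2\re H(t)=H(t)+H(t)^\top$.

\subsection{Recovering the intensity for other radiation conditions}

Call $F(\lambda,\tau)$ \emph{tame} if, for some $c',M>0$ and $p\geqslant0$, it is holomorphic and satisfies $|F|\leqslant M(1+|\tau|)^p$ on $\{|\lambda|(1+|\tau|)<c'\}$. Sums, products and shifts in $\tau$ of tame functions are tame.

\begin{lem}\label{tame}
(i) If $F$ is tame and $F(k^2,\frac2\pi\log k)=0$ along a sequence $k\to0^+$, then $F=0$.

(ii) If $F_1,F_2$ are tame and $F_1(\lambda,\tau-\ii)F_1(\lambda,\tau+\ii)=F_2(\lambda,\tau-\ii)F_2(\lambda,\tau+\ii)$, then $F_1=\pm F_2$.
\end{lem}

\begin{proof}
Write $F=\sum_n\lambda^nF^{(n)}(\tau)$. The coefficients are entire, and Cauchy's estimate gives $|F^{(n)}|\leqslant M(c')^{-n}(1+|\tau|)^{n+p}$. So they are polynomials.

(i) Suppose that $F^{(n)}$ is the first nonzero coefficient. Along the sequence,
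$$F^{(n)}\big(\tfrac2\pi\log k\big)=O\big(k^2|\log k|^{n+p+1}\big)\to0.$$
This is impossible for a nonzero polynomial.

(ii) Suppose that $F_1+F_2$ and $F_1-F_2$ are both nonzero, with first nonzero coefficients $p_+$ and $p_-$. The lowest power of $\lambda$ in the hypothesis gives
$$p_+(\tau-\ii)p_-(\tau+\ii)+p_-(\tau-\ii)p_+(\tau+\ii)=0.$$
But the leading coefficient of the left side is twice that of $p_+p_-$, a contradiction.
\end{proof}

\begin{thm}\label{step1}
Consider two media with arbitrary random sources, and fix $|x|>1$. If $\cI_1(x,k)=\cI_2(x,k)$ for $k\in\K$, then
$$\cI_1(x,k,t)=\cI_2(x,k,t)\qquad\text{for all }0<k<k_0,\ t\in\R.$$
\end{thm}

\begin{proof}
Either $\K$ accumulates at $0$, or it accumulates at a positive number and the hypothesis extends to all $k>0$ by analyticity. In both cases it holds along a sequence $k\to0$.

Write $u_j(x,k,s)=U_j(\lambda,\tau)$. By \eqref{split} and Lemma \ref{direct}(ii), $U_j$ is holomorphic with values in $L^2(\mathbb P)$ and has norm $O(1+|\tau|)$. It is real for real arguments. Therefore
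$$F_j(\lambda,\tau)=\E\big(U_j(\lambda,\tau-\ii)U_j(\lambda,\tau+\ii)\big)$$
is tame and holomorphic for $|\lambda|(2+|\tau|)<c$, and
$$\cI_j(x,k,t)=F_j\big(k^2,t+\tfrac2\pi\log k\big),\qquad 0<k<k_0,\quad|t|\leqslant1.$$
Lemma \ref{tame}(i) gives $F_1=F_2$, which proves the claim for $|t|\leqslant1$. The operator $L_{k,t-\ii}$ is invertible for every real $t$, so both sides are real analytic in $t\in\R$. The claim follows.
\end{proof}

\subsection{Recovering the real part of the correlations}

\begin{thm}\label{step2}
Consider two media with arbitrary random sources, and let $\Gamma$ be open and nonempty. If $\cI_1=\cI_2$ on $\Gamma\times\K$, then $\re H_1(t)=\re H_2(t)$ for all $0<k<k_0$ and $t\in\R$.
\end{thm}

\begin{proof}
By analyticity in $x$ the hypothesis holds for all $|x|>1$. Fix $k,t$ and put $T=H_1(t)-H_2(t)$. Theorem \ref{step1} and \eqref{Iseries} give
\begin{equation}\label{zero}
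\sum_{a,b}T_{ab}\big(\psi_a+(t-\ii)\varphi_a\big)\big(\psi_b+(t+\ii)\varphi_b\big)=0,\qquad r>1.
\end{equation}
Fix $\theta$ and let $r$ range over the universal cover of $\{r\in\mathbb C:|r|>1\}$. By \eqref{bessel} and \eqref{Hbound}, the general term is locally bounded by $M(1+|a|)(1+|b|)|r|^{-|a|-|b|}$. So the sum is holomorphic there, and vanishes identically. After $m$ turns, $\psi_a$ is replaced by $\psi_a+4\ii m\varphi_a$. The left side of \eqref{zero} becomes a quadratic polynomial in $m$ that vanishes for all integers $m$. Its top coefficient yields
$$\sum_{a,b}T_{ab}\varphi_a(x)\varphi_b(x)=0,\qquad|x|>1.$$

Let $\omega_\alpha=(\cos\alpha,\sin\alpha)$. The Jacobi--Anger formula gives
$$\varphi_a(x)=\frac{\ii^{-|a|}}{2\pi}\int_0^{2\pi}e^{\ii kx\cdot\omega_\alpha}e_a(\alpha)\dd\alpha.$$
Hence the continuous function $\Theta(\alpha,\beta)=\sum_{a,b}\ii^{-|a|-|b|}T_{ab}e_a(\alpha)e_b(\beta)$ satisfies
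$$\int_0^{2\pi}\!\!\int_0^{2\pi}\Theta(\alpha,\beta)e^{\ii kx\cdot(\omega_\alpha+\omega_\beta)}\dd\alpha\dd\beta=0$$
for $|x|>1$, and by analyticity for all $x$. So the image of the measure $\Theta\dd\alpha\dd\beta$ under $\xi=\omega_\alpha+\omega_\beta$ is zero. Each $\xi$ with $0<|\xi|<2$ has exactly two preimages, $(\alpha,\beta)$ and $(\beta,\alpha)$, and the density of the image at $\xi$ is
$$\frac{\Theta(\alpha,\beta)+\Theta(\beta,\alpha)}{|\sin(\alpha-\beta)|}.$$
Thus $\Theta$ is antisymmetric, which means that $T+T^\top=0$.
\end{proof}

\subsection{Recovering the Green's function}

We now have to separate $K$ from $C$ in \eqref{H}, knowing only the real part. The next theorem does this for arbitrary multiplicities, and allows $K$ to have a kernel. Formally, the residues of $\re H$ are the anticommutators of the spectral projections of $K$ with the positive operator $\int\re H(t)\dd t$, and positivity lets one solve for the projections. This integral diverges in general, so it has to be truncated in a way that is asymptotically determined by the data.

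\begin{thm}\label{step3}
For $j=1,2$, let $K_j$ be a real symmetric compact operator on $\ell^2$, and let $C_j$ be a real symmetric, nonnegative, injective Hilbert--Schmidt operator. Define $H_j(t)$ by \eqref{H}. If $\re H_1(t)=\re H_2(t)$ for all real $t$, then $K_1=K_2$ and $C_1=C_2$.
\end{thm}

\begin{proof}
We drop the index $j$ in formulas that concern a single pair. For real $\kappa\neq0$, let $P_\kappa$ be the orthogonal projection onto $\ker(K-\kappa)$. It has finite rank and may be zero. Matrix entries are taken in a real orthonormal eigenbasis of $K$, with eigenvalues $\kappa_m$.

\textbf{Step 1: residues.} The function
$$2\re H(t)=\cR(t-\ii)C\cR(t+\ii)+\cR(t+\ii)C\cR(t-\ii)$$
extends meromorphically to $t\in\mathbb C$. Its residue at $t=\ii-1/\kappa$ is
$$P_\kappa C(\kappa-K+2\ii\kappa K)^{-1}+(\kappa-K+2\ii\kappa K)^{-1}CP_\kappa.$$
Set
$$\gamma(\kappa,\nu)=\frac{2\kappa\nu}{(\kappa-\nu)^2+4\kappa^2\nu^2},\qquad\gamma(0,0)=0,\qquad\gamma_{mn}=\gamma(\kappa_m,\kappa_n).$$
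The imaginary part of the residue is $-Z_\kappa$, where
\begin{equation}\label{Z}
Z_\kappa=P_\kappa C\gamma(\kappa,K)+\gamma(\kappa,K)CP_\kappa.
\end{equation}
So for every real $\kappa\neq0$, the finite rank operator $Z_\kappa$ is the same for both pairs.

\textbf{Step 2: truncation.} For $\varepsilon>0$ let
$$\chi_\varepsilon(\kappa)=\min\{1,\max\{0,|\kappa|/\varepsilon-1\}\},\qquad\chi_m=\chi_\varepsilon(\kappa_m).$$
Define $\Sigma^\varepsilon$ and $N^\varepsilon$ by
$$\Sigma^\varepsilon_{mn}=\chi_m\chi_n\gamma_{mn}C_{mn},\qquad N^\varepsilon_{mn}=(\chi_m-\chi_n)^2\gamma_{mn}C_{mn}.$$
The finite sum $\sum_\kappa\chi_\varepsilon(\kappa)^2Z_\kappa$ has entries $(\chi_m^2+\chi_n^2)\gamma_{mn}C_{mn}$. Therefore
\begin{equation}\label{ims}
\sum_\kappa\chi_\varepsilon(\kappa)^2Z_\kappa=2\Sigma^\varepsilon+N^\varepsilon.
\end{equation}

We claim that $|N^\varepsilon_{mn}|\leqslant12|C_{mn}|$. Let $\varepsilon b$ and $\varepsilon(b+d)$ be the smaller and the larger of $|\kappa_m|,|\kappa_n|$. If $d=0$ or $b\geqslant2$, then $\chi_m=\chi_n$. Otherwise
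$$(\chi_m-\chi_n)^2|\gamma_{mn}|\leqslant\min\{1,d^2\}\,\frac{2b(b+d)}{d^2}\leqslant4(2+d)\min\{1,d^{-2}\}\leqslant12.$$
Moreover, each entry $N^\varepsilon_{mn}$ vanishes for small $\varepsilon$. Indeed, either $\kappa_m\kappa_n=0$ and $\gamma_{mn}=0$, or eventually $\chi_m=\chi_n=1$. By dominated convergence, $N^\varepsilon\to0$ in the Hilbert--Schmidt norm. The left side of \eqref{ims} is the same for both pairs, so
\begin{equation}\label{lim1}
\|\Sigma_1^\varepsilon-\Sigma_2^\varepsilon\|_{HS}\to0\qquad(\varepsilon\to0).
\end{equation}
The operator $P_\kappa\Sigma^\varepsilon+\Sigma^\varepsilon P_\kappa$ has entries $\chi_m\chi_n(Z_\kappa)_{mn}$, and $(Z_\kappa)_{mn}=0$ if $\kappa_m\kappa_n=0$. Dominated convergence again gives
\begin{equation}\label{lim2}
\|P_\kappa\Sigma^\varepsilon+\Sigma^\varepsilon P_\kappa-Z_\kappa\|_{HS}\to0.
\end{equation}

\textbf{Step 3: positivity.} Fix $\kappa\neq0$ and let $T=P_{1,\kappa}-P_{2,\kappa}$, a real symmetric operator of finite rank. By \eqref{lim1} and \eqref{lim2}, $\|T\Sigma_j^\varepsilon+\Sigma_j^\varepsilon T\|_{HS}\to0$ for $j=1,2$. Multiplying by $T$ and taking the trace, we obtain
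\begin{equation}\label{lim3}
\tr(T\Sigma_j^\varepsilon T)\to0.
\end{equation}
For $\kappa_m\kappa_n\neq0$, the residue theorem gives
$$\frac1{2\pi}\int_\R\frac{\dd t}{(1+(t-\ii)\kappa_m)(1+(t+\ii)\kappa_n)}=\frac{\ii}{\kappa_m-\kappa_n+2\ii\kappa_m\kappa_n},$$
and the real part of this number is $\gamma_{mn}$. Hence
$$\Sigma^\varepsilon=\frac1{2\pi}\int_\R\chi_\varepsilon(K)\re H(t)\,\chi_\varepsilon(K)\dd t,$$
and consequently
$$\tr(T\Sigma_j^\varepsilon T)=\frac1{2\pi}\int_\R\big\|C_j^{1/2}\cR_j(t+\ii)\chi_\varepsilon(K_j)T\big\|_{HS}^2\dd t.$$
As $\varepsilon\to0$, $\chi_\varepsilon(K_j)$ converges strongly to the orthogonal projection $\Pi_j$ onto $(\ker K_j)^\perp$. By \eqref{lim3} and Fatou's lemma, $C_j^{1/2}\cR_j(t+\ii)\Pi_jT=0$ for almost every $t$. Since $C_j$ is injective, $\Pi_jT=0$, and in particular $P_{j,\kappa}T=0$. Subtracting these equations for $j=1,2$ gives $T^2=0$, so $T=0$. As $\kappa\neq0$ was arbitrary, $K_1=K_2$.

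Finally, in a common eigenbasis,
$$(\re H_j(t))_{mn}=\frac{(1+t\kappa_m)(1+t\kappa_n)+\kappa_m\kappa_n}{|1+(t-\ii)\kappa_m|^2\,|1+(t+\ii)\kappa_n|^2}\,(C_j)_{mn}.$$
The fraction does not vanish identically in $t$. Hence $C_1=C_2$.
\end{proof}

\begin{thm}\label{green}
For $j=1,2$, let $f_j$ be a nondegenerate random source in a medium $(A_j,q_j)$. Let $\Gamma$ be open and nonempty, and suppose that $\cI_1=\cI_2$ on $\Gamma\times\K$. Then $K_1=K_2$ and $C_1=C_2$ for $0<k<k_0$. Moreover,
$$G_k^{A_1,q_1}(x,x')=G_k^{A_2,q_2}(x,x')\qquad\text{for all }k>0,\quad|x|,|x'|>1,\quad x\neq x'.$$
\end{thm}

\begin{proof}
The first assertion follows from Theorems \ref{step2} and \ref{step3}. The Lippmann--Schwinger equation gives
$$G_k^{A,q}(x,x')-G_{k,-\ii}(x,x')=-\big\langle V_kw_x(k,-\ii),G_{k,-\ii}(x',\cdot)\big\rangle,$$
which is real analytic in $k>0$. For $k<k_0$, by \eqref{graf} and \eqref{useries}, the right side equals
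$$-\frac14\sum_{a,b}\big(K(I-\ii K)^{-1}\big)_{ab}(\psi_a-\ii\varphi_a)(x)(\psi_b-\ii\varphi_b)(x').$$
It is therefore the same for both media for small $k$, and hence for all $k>0$.
\end{proof}

\begin{rem}
The Green's function on a circle $|x|=R>1$ determines the Dirichlet-to-Neumann map of the enclosed disc whenever that map is defined \cite{Na}. So uniqueness theorems for active boundary measurements now apply to the mean intensity. For example, letting $k\to0$, we find that a bounded measurable scalar coefficient $A$ is determined \cite{AP}, and that a matrix $A$ is determined up to a change of variables \cite{ALP}.
\end{rem}

\section{Stochastic inverse problem}\label{s3}

We return to \eqref{helm} and \eqref{white}, so that $A=I$ from now on. On harmonic polynomials, define the bilinear forms
$$\cQ(h,h')=\int_Dq\,hh'\dd y,\qquad\cB(h,h')=\E\big(f(h)f(h')\big).$$
Write $B_R=\{|x|<R\}$.

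\subsection{Separating the mean from the variance}

We use the following theorem of Luecking \cite{Lu}: \emph{if $\nu$ is a compactly supported complex Borel measure on $\mathbb C$ and the matrix $(\int z^m\bar z^n\dd\nu)_{m,n\geqslant0}$ has finite rank, then $\nu$ is a finite linear combination of point masses.}

\begin{lem}\label{source}
Let $\Gamma$ be an infinite subset of $\partial B_R$, where $R>1$. Suppose that $\cI_1=\cI_2$ on $\Gamma\times\K$, and that $\cQ_1=\cQ_2$ and $\cB_1=\cB_2$. Then $q_1=q_2$, $\sigma_1=\sigma_2$ and $g_1=\pm g_2$.
\end{lem}

\begin{proof}
Write $z=y_1+\ii y_2$. The functions $z^m$ and $\bar z^n$ are harmonic, and their products span all polynomials. So $\cQ_1=\cQ_2$ implies $q_1=q_2=:q$. By \eqref{ito}, $\cB_1=\cB_2$ implies
$$\int_D(\sigma_1^2-\sigma_2^2)z^m\bar z^n=\int_Dg_2z^m\int_Dg_2\bar z^n-\int_Dg_1z^m\int_Dg_1\bar z^n.$$
This matrix has rank at most two, and the measure $(\sigma_1^2-\sigma_2^2)\dd y$ has no atoms. Luecking's theorem gives $\sigma_1=\sigma_2$.

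Let $m_j=\E u_j$, which is the outgoing field of the deterministic source $g_j$. By \eqref{ito},
$$\cI_j(x,k)=|m_j(x,k)|^2+\int_D\sigma_j^2|w_x(k,-\ii)|^2\dd y.$$
Hence $|m_1|=|m_2|$ on $\Gamma\times\K$. Apply the proof of Theorem \ref{step1} to the sources $g_1,g_2$ at a point $x\in\Gamma$. The functions $U_1,U_2$ are now scalar and tame, and they satisfy the hypothesis of Lemma \ref{tame}(ii). Thus $m_1(x,k)=\pm m_2(x,k)$ for small $k$, and then for all $k>0$, with a sign that depends only on $x$.

One sign occurs for infinitely many $x$. Replacing $g_2$ by $-g_2$ if necessary, we may take it to be $+$. For every $k>0$, the field $m=m_1-m_2$ vanishes on $\partial B_R$ by analyticity. It then vanishes outside $B_R$, by uniqueness for the exterior Dirichlet problem \cite{CK}. Hence $m(\cdot,k)\in H_0^2(B_R)$.

Let $v$ be a Dirichlet eigenfunction of $-(1+q)^{-1}\Delta$ in $B_R$, with eigenvalue $k^2>0$. Green's formula at this value of $k$ gives
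$$\int_{B_R}(g_1-g_2)v=\int_{B_R}v\,\big(\Delta+k^2(1+q)\big)m(\cdot,k)=0.$$
The eigenfunctions span a dense subspace of $L^2(B_R)$, so $g_1=g_2$.
\end{proof}

\subsection{Global uniqueness}

\begin{thm}\label{main}
Let $(q_j,g_j,\sigma_j)$, $j=1,2$, be as in \eqref{helm} and \eqref{white}, with $\sigma_1\neq0$. Let $\Gamma\subset\{|x|>1\}$ be open and nonempty, and let $\K\subset(0,\infty)$ be bounded and infinite. Then
$$\E|u_1(x,k)|^2=\E|u_2(x,k)|^2\qquad\text{for all }x\in\Gamma,\ k\in\K$$
if and only if
$$q_1=q_2,\qquad\sigma_1=\sigma_2,\qquad g_1=\pm g_2.$$
\end{thm}

\begin{proof}
Sufficiency is clear from \eqref{ito}. Suppose that the mean intensities agree. By Lemma \ref{direct}(iii), $f_1$ is nondegenerate. Hence $C_1$ is injective, and $\re H_1(0)$ is positive definite and has infinite rank. If $\sigma_2=0$, then $C_2$ has rank at most one and $\re H_2(0)$ has rank at most two, contrary to Theorem \ref{step2}. So $\sigma_2\neq0$, and $f_2$ is nondegenerate too.

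Theorem \ref{green} now gives $K_1=K_2$ and $C_1=C_2$ for $0<k<k_0$. By \eqref{phi} and Lemma \ref{direct}(ii), $\Phi\delta_a/d_a\to h_a$ in $X$ as $k\to0$. Therefore \eqref{KC} yields
$$\cQ(h_a,h_b)=\lim_{k\to0}\frac{4K_{ab}}{k^2d_ad_b},\qquad\cB(h_a,h_b)=\lim_{k\to0}\frac{C_{ab}}{d_ad_b}.$$
Thus $\cQ_1=\cQ_2$ and $\cB_1=\cB_2$. Since $\Gamma$ contains an arc of a circle $\partial B_R$, Lemma \ref{source} completes the proof.
\end{proof}

\begin{rem}
The set $\K$ in Theorem \ref{main} cannot be finite. If $q=0$ and $\K=\{k_1,\dots,k_N\}$, we may add $\prod_n(\Delta+k_n^2)v$ to $g$, for any real $v\in C_c^\infty(D)$, without changing the exterior field at these wavenumbers.

Likewise, one wavenumber does not suffice in Theorem \ref{green}. Take any two radial coefficients $q_1,q_2$, fix $k$, and put $n_{j,a}=\|L_{k,-\ii}^{-1}\varphi_a\|_{L^2(D)}$ for the $j$th medium. Let $T_j$ multiply the angular mode $e_a$ by $\min\{n_{1,a},n_{2,a}\}/n_{j,a}$. The sources $f_j(w)=\int_DT_jw\dd W$ are nondegenerate. Radial media preserve the angular modes, so both configurations have the mean intensity $\frac1{16}\sum_a\min\{n_{1,a},n_{2,a}\}^2|\psi_a-\ii\varphi_a|^2$ at this $k$.
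\end{rem}

\section{Measurements on a circle}\label{s4}

On a circle Theorem \ref{step2} is not available, but Theorem \ref{step1} still applies at each receiver. We use it with $t\to\infty$ and $k\to0$ at matched rates.

Let $\cP_n$ be the space of real harmonic polynomials of degree at most $n$, with $\cP_{-1}=\{0\}$, and let $Q_n=(\cQ(h_a,h_b))_{|a|,|b|\leqslant n}$. Suppose that $Q_{n-1}$ is invertible, which is no condition when $n=0$. For $|a|=n$ there is then a unique $p_a\in h_a+\cP_{n-1}$ that is $\cQ$-orthogonal to $\cP_{n-1}$. Put
$$S_n=\big(\cQ(p_a,p_b)\big)_{|a|=|b|=n}.$$
This is a symmetric $2\times2$ matrix for $n\geqslant1$ and a number for $n=0$.

\begin{defn}
We call $q$ \emph{generic} if, for every $n\geqslant0$, $Q_n$ is invertible and the eigenvalues of $S_n$ are simple.
\end{defn}

\begin{rem}
Each condition says that a polynomial in finitely many moments of $q$ is nonzero, namely $\det Q_n$ or the discriminant of $(\det Q_{n-1})S_n$. None of these polynomials is trivial. Indeed, for $q=1+\varepsilon h_nh_{-n}$ on $D$ and small $\varepsilon\neq0$, the matrix $Q_n$ is positive definite, and if $n\geqslant1$ the off-diagonal entry of $S_n$ is $\varepsilon\int_Dh_n^2h_{-n}^2+O(\varepsilon^2)\neq0$. So the generic coefficients form a dense $G_\delta$ subset of the admissible ones in $L^\infty(D)$. They have probability one under any prior for which every finite family of distinct moments $\int_Dq\,y_1^my_2^l\dd y$ has a joint density.
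\end{rem}

Let $\mu_\alpha$ be the eigenvalues of $S_n$, with real orthonormal eigenvectors $v_\alpha$. Set
$$\pi_\alpha=\sum_{|a|=n}v_{\alpha,a}\,p_a,\qquad\rho_x=\sum_{|a|,|b|<n}h_a(x)(Q_{n-1}^{-1})_{ab}\,h_b.$$

\begin{lem}\label{limit}
Suppose that $Q_{n-1}$ is invertible. Let $\zeta\in\R$ be different from $0$ and from all $-\mu_\alpha$, and put $t_k=4/(\zeta k^2d_n^2)$. Then, for $|x|>1$,
\begin{equation}\label{rational}
\lim_{k\to0}k^4\,\cI(x,k,t_k)=\cB(\eta,\eta),\qquad\eta=\rho_x+\sum_\alpha\frac{\pi_\alpha(x)}{\mu_\alpha+\zeta}\,\pi_\alpha.
\end{equation}
\end{lem}

\begin{proof}
Put $s=t_k-\ii$, $\tilde\varphi_a=\varphi_a/d_a$ and $\epsilon_a=4/(sk^2d_a^2)$. As $k\to0$, we have $\epsilon_a\to0$ for $|a|<n$ and $\epsilon_a\to\zeta$ for $|a|=n$. By the addition theorem,
$$k^2G_{k,s}(x,y)=\sum_{|a|\leqslant n}\frac{\tilde\varphi_a(x)\tilde\varphi_a(y)}{\epsilon_a}+N(x,y),$$
where
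$$N(x,y)=k^2G_{k,0}(x,y)+\frac{sk^2}4\sum_{|a|>n}\varphi_a(x)\varphi_a(y).$$
Here $sk^2=O(k^{-2n})$, while the last sum is $O(k^{2n+2})$. So the operator $\mathcal N:X'\to X$ with kernel $N$, and the function $N(x,\cdot)\in X$, both have norm $O(k^2|\log k|)$.

The equation \eqref{mild} for $w=k^2w_x(k,s)$ can be written as
$$(I+\mathcal Nq)w=N(x,\cdot)+\sum_{|a|\leqslant n}c_a\tilde\varphi_a,\qquad\epsilon_ac_a=\tilde\varphi_a(x)-\int_Dq\tilde\varphi_aw.$$
The first relation and \eqref{phi} give $w=o(1)+\sum_bc_b(h_b+o(1))$ in $X$. Substituting this in the second, we obtain
$$\big(Q_n+\zeta E_n+o(1)\big)(c_a)_a=(h_a(x))_a+o(1),$$
where $E_n$ is the diagonal projection onto the indices $|a|=n$.

Consider the bilinear form on $\cP_n$ with matrix $Q_n+\zeta E_n$. In the basis consisting of the $h_a$ with $|a|<n$ and the $\pi_\alpha$, its matrix is $Q_{n-1}\oplus\operatorname{diag}(\mu_\alpha+\zeta)$, which is invertible. Hence $w$ converges in $X$ to the element of $\cP_n$ that represents evaluation at $x$ with respect to this form. That element is $\eta$. Since $k^4\cI(x,k,t_k)=\E|f(w)|^2$, the lemma follows.
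\end{proof}

\begin{thm}\label{circle}
Let $(q_j,g_j,\sigma_j)$, $j=1,2$, be as in \eqref{helm} and \eqref{white}. Assume that $q_1$ is generic and $\sigma_1\neq0$. Let $\Gamma$ be any infinite subset of $\partial B_R$, where $R>1$. If $\cI_1=\cI_2$ on $\Gamma\times\K$, then $q_1=q_2$, $\sigma_1=\sigma_2$ and $g_1=\pm g_2$.
\end{thm}

\begin{proof}
By Lemma \ref{source}, it suffices to prove by induction on $n$ that $\cQ_1=\cQ_2$ and $\cB_1=\cB_2$ on $\cP_n$. Assume this on $\cP_{n-1}$. Then the common matrix $Q_{n-1}$ is invertible, so Lemma \ref{limit} applies to both triples, with the same $\rho_x$. By Theorem \ref{step1}, the two rational functions of $\zeta$ in \eqref{rational} agree for $x\in\Gamma$. They are polynomials in $x$, so they agree on all of $\partial B_R$.

The form $\cB_1$ is positive definite on real harmonic polynomials, by \eqref{ito}, because a nonzero polynomial vanishes only on a null set. The eigenvalues $\mu_\alpha$ for $q_1$ are simple. So for the first triple, the coefficient of $(\zeta+\mu_\alpha)^{-2}$ in \eqref{rational} is $\cB_1(\pi_{1,\alpha},\pi_{1,\alpha})\pi_{1,\alpha}(x)^2$, and this does not vanish identically on $\partial B_R$. Hence each $\mu_\alpha$ is also an eigenvalue of $S_n$ for $q_2$. The two matrices have the same size, so they have the same simple eigenvalues, and
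\begin{equation}\label{double}
\cB_1(\pi_{1,\alpha},\pi_{1,\alpha})\,\pi_{1,\alpha}^2=\cB_2(\pi_{2,\alpha},\pi_{2,\alpha})\,\pi_{2,\alpha}^2\qquad\text{on }\partial B_R.
\end{equation}
Trigonometric polynomials form an integral domain. So $\pi_{2,\alpha}$ is a constant real multiple of $\pi_{1,\alpha}$ on $\partial B_R$, and hence everywhere, since both are harmonic polynomials. Their coefficient vectors of degree $n$ are unit vectors, so the multiple is $\pm1$. Changing the sign of an eigenvector if necessary, we have $\pi_{1,\alpha}=\pi_{2,\alpha}=:\pi_\alpha$. In the basis consisting of the $h_a$ with $|a|<n$ and the $\pi_\alpha$, both forms $\cQ_j$ have the matrix $Q_{n-1}\oplus\operatorname{diag}(\mu_\alpha)$. Thus they agree on $\cP_n$.

Put $\cB'=\cB_1-\cB_2$. By \eqref{double}, $\cB'(\pi_\alpha,\pi_\alpha)=0$. Compare the residues of \eqref{rational} at $\zeta=-\mu_\alpha$ and divide by $2\pi_\alpha(x)$, which has finitely many zeros on $\partial B_R$. This gives, on $\partial B_R$,
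$$\sum_{|a|,|b|<n}h_a(x)(Q_{n-1}^{-1})_{ab}\,\cB'(\pi_\alpha,h_b)+\sum_{\beta\neq\alpha}\frac{\pi_\beta(x)}{\mu_\beta-\mu_\alpha}\,\cB'(\pi_\alpha,\pi_\beta)=0.$$
The functions $h_a$ and $\pi_\beta$ appearing here are linearly independent on $\partial B_R$. So $\cB'(\pi_\alpha,h_b)=0$ for $|b|<n$, and $\cB'(\pi_\alpha,\pi_\beta)=0$. Hence $\cB'=0$ on $\cP_n$, and the induction is complete.
\end{proof}

\begin{rem}
No genericity is required of the competing coefficient $q_2$. Radial coefficients $q_1$, including $q_1=0$, are not generic. They are covered by Theorem \ref{main} but not by Theorem \ref{circle}.
\end{rem}

\section{Conclusion}\label{s5}

In the plane, the mean intensity of a randomly excited wave over a frequency band determines both the lossless medium and the white noise source. The only ambiguity is the sign of the mean of the source. This holds for all bounded refractive indices when the receivers fill an open set, and for generic ones when they lie on a circle.

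These are uniqueness theorems. Their proofs rely on analytic continuation, and we have not obtained stability estimates or a numerical method. We do not know whether genericity can be removed from Theorem \ref{circle}. Absorbing media and three space dimensions also remain open, since the argument uses both the self-adjointness of $K$ and the logarithmic branch point.

\section{Appendix}

\subsection{Proof of Lemma \ref{direct}}

Expand \eqref{split} in powers of $\lambda$. The coefficients decay factorially, and the kernels that occur are $\log r$, $r^{2n}\log r$ with $n\geqslant1$, and $r^{2n}$ with $n\geqslant0$. The logarithmic potential $\cG^0$, with kernel $\frac1{2\pi}\log r$, is bounded from $X'$ to $X$. After a fixed cutoff, the other kernels lie in $W^{3,1}(\R^2)$ with norms at most $M^{n+1}$, so they map $X'$ into $H^2(D)$. Consequently $\cG_{k,s}$ is entire in $(\lambda,\tau)$, the difference $\cG_{k,s}-\cG^0$ is compact, and for $|\lambda|\leqslant1$
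$$\cG_{k,s}=\cG^0+\tfrac14\big(\tau+\Upsilon(0)\big)\langle\cdot,1\rangle1+O\big(|\lambda|(1+|\tau|)\big).$$
Since $\langle V_0v,1\rangle=0$ for all $v\in X$, we obtain
\begin{equation}\label{Lexp}
L_{k,s}=I+\cG^0V_0+O\big(|\lambda|(1+|\tau|)\big).
\end{equation}

(ii) Let $\Pi=\nabla\Delta^{-1}\nabla\cdot$ be the orthogonal projection of $L^2(\R^2)^2$ onto gradients. We have $\cG^0V_0v=\cG^0\nabla\cdot((A-I)\nabla v)$. By the rule for $I+ST$ and $I+TS$, the operator $I+\cG^0V_0$ is invertible on $X$ if and only if $I+1_D\Pi(A-I)$ is invertible on $L^2(D)^2$. By the same rule, this holds if and only if
$$I+\Pi(A-I)\Pi=(I-\Pi)+\Pi A\Pi$$
is invertible on $L^2(\R^2)^2$. The last operator is coercive. Now (ii) follows from \eqref{Lexp} and a Neumann series. If $A=I$, then $V_0=0$, so $L_{k,0}\to I$.

(i) The map $v\mapsto qv$ is compact from $X$ to $X'$. So $L_{k,-\ii}$ is a compact perturbation of $I+\cG^0V_0$ and has Fredholm index zero. If $L_{k,-\ii}v=0$, then the potential $-\cG_{k,-\ii}V_kv$ extends $v$ to an outgoing solution of the homogeneous equation in $\R^2$. The coefficients are real, so this solution has zero flux, and it vanishes outside $D$ by Rellich's lemma \cite{CK}.

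We now use Alessandrini's theorem \cite{Al}: a weak solution of a uniformly elliptic divergence form equation with bounded measurable real coefficients in a connected planar domain is zero if it vanishes to infinite order at one point. Applied to the real and imaginary parts, it gives $v=0$. Thus $L_{k,-\ii}$ is invertible. Both $L_{k,-\ii}$ and $G_{k,-\ii}(x,\cdot)\in X$ are real analytic for $k>0$ and $|x|>1$. The same is therefore true of $w_x(k,-\ii)$ and of $\cI(x,k)$.

(iii) Let $w$ solve the homogeneous equation in $D$, with $\E|f(w)|^2=0$. By \eqref{ito}, $w$ vanishes almost everywhere on the set $Z=\{\sigma>0\}$, which has positive measure. We argue as in \cite{dFG}. Let $D_r$ be the disc of radius $r$ about a density point of $Z$ in $D$. The inequalities of H\"older, Sobolev and Caccioppoli give, for small $r$,
$$\int_{D_r}|w|^2\leqslant|D_r\setminus Z|^{1/2}\,\|w\|_{L^4(D_r)}^2\leqslant M\,\frac{|D_r\setminus Z|^{1/2}}r\int_{D_{2r}}|w|^2.$$
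The factor in front of the last integral tends to zero with $r$. By iteration, $w$ vanishes to infinite order at the centre, and $w=0$ by Alessandrini's theorem. \qed

\end{document}
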